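# Semistable Solutions of Complementarity Problems Can Be Unreachable by the Fischer–Burmeister Semismooth Newton Method with Any Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We construct a nonlinear complementarity problem in three variables, with a locally Lipschitzian derivative, a unique solution and a global Lipschitzian error bound, for which every Fischer–Burmeister semismooth Newton direction is orthogonal to the current error. Whatever the starting point, no choice of real stepsizes brings the iterates closer to the solution. On the same problem, the Newton method for the usual smooth reformulation converges linearly, with unit steps, from a set of density one at the solution. For stepsizes in $[0,2)$ and nearby starting points outside a hyperplane, a single problem with quadratic data separates the smooth reformulation from all reformulations by concave or convex complementarity functions. We also give polynomial problems on which the smooth and the Fischer–Burmeister methods both fail locally for all real stepsizes. The examples are nonmonotone. For semialgebraic data, failure of this kind is impossible if the solution survives all small right-hand side perturbations of the reformulation.

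**Keywords:** nonlinear complementarity problem, complementarity function, singular solution, semistability, semismooth Newton method, stepsize, extrapolation, counterexample

## 1. INTRODUCTION

Given a continuously differentiable mapping $F:\mathbb R^p\to\mathbb R^p$, the nonlinear complementarity problem (NCP) asks for a point $u$ such that
$$u\ge 0,\quad F(u)\ge 0,\quad \langle u,\,F(u)\rangle=0. \tag{1.1}$$
Inner products and vector norms below are Euclidean. Let $\psi:\mathbb R^2\to\mathbb R$ be a complementarity function, that is, a function whose zero set is $\{(a,b)\mid a\ge0,\ b\ge 0,\ ab=0\}$. Then the solutions of (1.1) are the zeros of the mapping $\Phi$ with components
$$\Phi_i(u)=\psi(u_i,\,F_i(u)),\quad i=1,\ldots,p. \tag{1.2}$$
Two standard choices are the smooth function and the Fischer–Burmeister function,
$$\psi_S(a,b)=2ab-(\min\{0,\,a+b\})^2,\qquad \psi_{FB}(a,b)=a+b-\sqrt{a^2+b^2}.$$

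For a locally Lipschitz-continuous $\psi$, we call $v$ a *Newton direction* at $u$ if $\Phi(u)+Jv=0$ for some matrix $J$ with rows
$$J_i=\alpha_ie^i+\beta_iF_i'(u),\qquad (\alpha_i,\beta_i)\in\partial\psi(u_i,F_i(u)). \tag{1.3}$$
Here $e^i$ is the $i$th unit vector, and $\partial\psi$ is Clarke's generalized gradient. By the chain rule, (1.3) covers all matrices in the $B$-differential and in Clarke's generalized Jacobian of $\Phi$. The matrix $J$ may be singular. A *Newton sequence* is a finite or infinite sequence satisfying
$$u^{k+1}=u^k+\tau_kv^k, \tag{1.4}$$
where $v^k$ is a Newton direction at $u^k$ and $\tau_k\in\mathbb R$.

Izmailov, Uskov and Yan [13] compared the methods (1.4) for $\psi_S$ and $\psi_{FB}$ at solutions lacking strict complementarity. In their experiments, the semismooth method was faster than the plain smooth one. Extrapolation closed the gap, and it also helped the semismooth method, for which no explanation was available. They further proved global convergence of the semismooth method safeguarded by gradient steps.

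We examine how far these findings can be strengthened. All our examples have a unique solution $\bar u$ and satisfy, with some $M>0$, the error bound
$$\|u-\bar u\|\le M\|\min\{u,F(u)\}\|\quad\forall\,u\in\mathbb R^p. \tag{1.5}$$
The local version of (1.5) is equivalent to semistability of $\bar u$ [2, 12], and it suffices for local superlinear convergence of suitable active-set Newton methods [6]. One might therefore expect that, at such a solution, the semismooth Newton directions can at least be combined with some stepsizes to give convergence. We show that this is false, even when the smooth method behaves exactly as its local theory predicts.

Section 2 records the convergence result needed for $\psi_S$. Section 3 contains the main example, in which the derivative of $F$ is locally Lipschitzian and the Fischer–Burmeister method fails for all real stepsizes and all starting points other than $\bar u$. Section 4 gives a quadratic example for all concave or convex complementarity functions, with stepsizes in $[0,2)$ and nearby starting points outside a hyperplane. Section 5 treats local failure for homogeneous complementarity functions, including $\psi_S$, and gives a stability condition that rules out such examples in the semialgebraic case.

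## 2. SMOOTH REFORMULATION AND CONVERGENCE WITH UNIT STEPS

The linesearch for Newton directions in [13] backtracks from $\tau=1$ until
$$\|\Phi(u^k+\tau v^k)\|\le(1-\sigma\tau)\|\Phi(u^k)\|, \tag{2.1}$$
and the extrapolated points are $\widehat u^{k+1}=u^k+2v^k$. For the problems in Sections 3 and 4 we will establish the following property of $\bar u$.

**Property (N).** For every $\sigma\in(0,3/4)$ there is an open set $U$, starlike with respect to $\bar u$ and of Lebesgue density one at $\bar u$, such that for each $u^0\in U$ the unit-step Newton method for $\psi=\psi_S$ uniquely defines an infinite sequence. Every step satisfies (2.1) with $\tau=1$, and
$$u^k\to\bar u,\qquad \frac{\|u^{k+1}-\bar u\|}{\|u^k-\bar u\|}\to\frac12,\qquad \|\widehat u^{k+1}-\bar u\|=O(\|u^k-\bar u\|^2).$$

This convergence pattern goes back to Griewank [9, 10]. Oberlin and Wright [16] extended the convergence theory to mappings with strongly semismooth derivatives, and Fischer, Izmailov and Jelitte [8] studied acceptance of the unit step in that setting. The next statement is an elementary special case of this line of results. We prove it to keep the examples self-contained.

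**Proposition 2.1:**
*Let $\psi=\psi_S$, and suppose that $\Phi(\bar u+x)=P(x)+R(x)$ near $x=0$, where $P$ is positively homogeneous of degree $2$ and has a Lipschitz-continuous derivative, $R(x)=O(\|x\|^3)$, and $R'(x)=O(\|x\|^2)$. If $\det P'(x)\ne0$ for almost all $x$, then Property* (N) *holds.*

*Proof*

For $x\ne0$, let $\mu(x)$ be the smallest singular value of $P'(x/\|x\|)$. Let $L$ be a Lipschitz constant of $P'$ that also serves in both bounds on $R$. Then $\mu\le L$, and $\mu$ is $L$-Lipschitzian on the unit sphere. For $\gamma>0$ set
$$U=\{\bar u+x\mid 0<\|x\|<\gamma(\mu(x))^2\}.$$
This set is open and starlike. It has density one at $\bar u$, because $\mu>0$ for almost every direction. Below, $\gamma$ is taken small independently of the starting point.

Fix $\bar u+x^0\in U$ and put $\mu_0=\mu(x^0)$. Consider any $x$ with $0<\|x\|\le\|x^0\|$ and $\mu(x)\ge\mu_0/2$. The smallest singular value of $\Phi'(\bar u+x)$ is at least
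$$\mu_0\|x\|/2-L\|x\|^2\ge\mu_0\|x\|/4.$$
Write the Newton direction as $v=-x/2+\omega$. Since $P'(x)x=2P(x)$, we have $\Phi'(\bar u+x)\omega=R'(x)x/2-R(x)$. Hence
$$\|\omega\|\le 6L\|x\|^2/\mu_0\le 6L\gamma\mu_0\|x\|\le\|x\|/4. \tag{2.2}$$

It follows that $0<\|x+v\|\le3\|x\|/4$, and that the unit vectors along $x$ and $x+v$ differ by at most $4\|\omega\|/\|x\|\le24L\|x\|/\mu_0$. Summing the geometric series, the total change of $\mu$ over any number of such steps is at most $96L^2\gamma\mu_0\le\mu_0/2$. By induction, (2.2) holds at every iterate. The three asymptotic relations follow from $x+v=x/2+\omega$ and $x+2v=2\omega$.

Finally, $\|P(x)\|=\|P'(x)x\|/2\ge\mu_0\|x\|^2/4$, while
$$\Phi(\bar u+x)=P(x)+O(\gamma\mu_0\|x\|^2),\qquad \Phi(\bar u+x+v)=P(x)/4+O(\gamma\mu_0\|x\|^2),$$
with constants depending only on $L$. The ratio of the two residuals is therefore $1/4+O(\gamma)$, which is less than $1-\sigma$ for small $\gamma$. □

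## 3. FISCHER–BURMEISTER REFORMULATION AND ARBITRARY STEPSIZES

Several failures of Newton-type methods are classical. With unit steps, the iteration may be chaotic or divergent near irregular singular solutions [11]. It may also cycle for Lipschitzian equations that are not semismooth [15], and for linear complementarity problems with $P$-matrices [1]. With a linesearch, it may be trapped at a nonstationary point away from the solution [4, 17].

The closest precedent for a failure independent of the stepsize rule is the example of Wächter and Biegler [19]. It concerns interior-point methods, whose steps are limited by the boundary of the orthant, and a region of starting points away from the solution. In the example below, the stepsizes are unrestricted, and failure occurs from every starting point other than the solution.

We use the familiar fact that the continuous Newton method preserves the ratios of the components of $\Phi$ [3, 18]. The new step is to make one of the resulting first integrals convex. A Newton line then supports a sublevel set of this integral, so no step along the line can enter the interior of that set.

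Let $p=3$, $\bar u=(1,0,0)$, $x=u-\bar u$, and
$$F_2(u)=x_1-x_2,\qquad F_3(u)=-x_1-x_3. \tag{3.1}$$
Any $F_1$ with $F_1(\bar u)=0$ makes $\bar u$ a solution satisfying (1.5). Indeed, if $m=\|\min\{u,F(u)\}\|$, then $x_2$, $x_3$, $x_1-x_2$ and $-x_1-x_3$ are all at least $-m$. Thus $|x_1|\le2m$ and $|x_2|,|x_3|\le3m$, so (1.5) holds with $M=5$. In particular, the solution is unique.

Define
$$h(x)=\sqrt{(\psi_{FB}(x_2,\,x_1-x_2))^2+(\psi_{FB}(x_3,\,-x_1-x_3))^2},\qquad w(x)=\|x\|h(x).$$
The two values of $\psi_{FB}$ in this formula add up to $-r_2-r_3$, where
$$r_2=\sqrt{x_2^2+(x_1-x_2)^2},\qquad r_3=\sqrt{x_3^2+(x_1+x_3)^2}.$$
Consequently, $h(x)\ge(r_2+r_3)/\sqrt2\ge|x_1|$, and $h(x)>0$ for $x\ne0$. In particular,
$$u_1+w(x)\ge1+x_1+x_1^2\ge3/4,$$
and we may set
$$F_1(u)=-w(x)+\frac{(w(x))^2}{2(u_1+w(x))}. \tag{3.2}$$

If a function is positively homogeneous of degree at least $2$ and has a locally Lipschitzian derivative away from the origin, then it has such a derivative everywhere. Applying this first to $\psi_{FB}^2$ and then to $w$, we see that $F'$ is locally Lipschitz-continuous on $\mathbb R^3$. Moreover, $F$ is semialgebraic.

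**Theorem 3.1:**
*For the NCP given by* (3.1), (3.2)*, the unique solution $\bar u$ satisfies* (1.5)*, and the following assertions hold.*

*(a) For $\psi=\psi_{FB}$, every Newton direction $v$ at every point $u$ is orthogonal to $u-\bar u$. Hence, for all real stepsizes, every Newton sequence satisfies*
$$\|u^{k+1}-\bar u\|^2=\|u^k-\bar u\|^2+\tau_k^2\|v^k\|^2. \tag{3.3}$$
*The Newton direction exists and is unique at almost every point.*

*(b) For $\psi=\psi_S$, Property* (N) *holds.*

*Proof*

(a) Put $a=u_1$, $b=F_1(u)$ and $w=w(x)$. By (3.2), $(a+w)(b+w)=w^2/2$, and both factors are nonnegative. Therefore
$$(a+b+w)^2=a^2+b^2,\qquad a+b+w=(a+w)+(b+w)-w\ge(\sqrt2-1)w\ge0.$$
This shows that $\Phi_1(u)=-w(x)$ for all $u$.

Let $u\neq\bar u$, and let $\Phi(u)+Jv=0$ with $J$ as in (1.3). For $i=2,3$, the gradient of $\Phi_i^2$ at $u$ equals $2\Phi_i(u)J_i$. This is the usual chain rule if $(u_i,F_i(u))\ne0$, and otherwise both vectors vanish. Since $h^2=\Phi_2^2+\Phi_3^2$, the last two Newton equations give
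$$\langle h'(x),v\rangle=-h(x).$$
Since $\Phi_1(u)\ne0$, the function $\psi_{FB}$ is smooth near $(u_1,F_1(u))$, and so $J_1=-w'(x)$. The first Newton equation now reads
$$-\|x\|h(x)=\langle w'(x),v\rangle=\frac{h(x)}{\|x\|}\langle x,v\rangle-\|x\|h(x).$$
Thus $\langle x,v\rangle=0$, which gives (3.3).

The mapping $\Phi$ is real analytic on the connected complement of the two lines $x_1=x_2=0$ and $x_1=x_3=0$. On this set $h'$ is a linear combination of $\Phi_2'$ and $\Phi_3'$, so $\Phi'$ is nonsingular exactly when $x$, $\Phi_2'$ and $\Phi_3'$ are linearly independent. At $x=(0,1,2)$, with $c=1/\sqrt2$, we have
$$\Phi_2'=(1+c,\,-2c,\,0),\qquad \Phi_3'=(-1-c,\,0,\,-2c).$$
These vectors are independent, and their common normal $(2c,\,1+c,\,-1-c)$ is not orthogonal to $x$. By analyticity, $\det\Phi'\ne0$ almost everywhere.

(b) For $\psi=\psi_S$ and $u$ near $\bar u$, we have $\Phi_1(u)=2u_1F_1(u)$. Hence the decomposition in Proposition 2.1 holds with
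$$P(x)=\bigl(-2w(x),\ \psi_S(x_2,\,x_1-x_2),\ \psi_S(x_3,\,-x_1-x_3)\bigr),$$
the only nonzero component of $R$ being $-2x_1w+u_1w^2/(u_1+w)$.

On the half-space $x_1>0$, the mapping $P$ is real analytic, and
$$P_2(x)=2x_2(x_1-x_2),\qquad P_3(x)=-x_3^2-(x_1+x_3)^2.$$
The curve
$$x(t)=(\sin t-\cos t,\ 0,\ \cos t),\qquad \pi/4<t<5\pi/4,$$
lies in this half-space. Along it, $P_2=0$, $P_3=-1$, and the gradients
$$P_2'=(0,\,2x_1,\,0),\qquad P_3'=-2(\sin t,\,0,\,\sin t+\cos t)$$
are independent. If $\det P'$ vanished along the curve, $w(x(t))$ would therefore be constant. However, $w(x(t))\to1/\sqrt2$ as $t\to\pi/4$, whereas $w\ge x_1^2=2$ at $t=3\pi/4$.

Thus $\det P'\ne0$ almost everywhere on $x_1>0$. The substitution $(x_1,x_2,x_3)\mapsto(-x_1,x_3,x_2)$ preserves $w$ and interchanges $P_2$ and $P_3$, so the same is true on $x_1<0$. Proposition 2.1 applies. □

Assertion (a) covers exact, inexact and nonmonotone linesearches, as well as overrelaxation and negative stepsizes. It also gives
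$$\|\widehat u^{k+1}-\bar u\|^2=\|u^k-\bar u\|^2+4\|v^k\|^2.$$
So on this problem, extrapolation always produces a worse point than the corresponding full or damped semismooth Newton step.

We now turn to the two Fischer–Burmeister algorithms in [13]. Algorithm 3.1 there combines Newton directions with the test (2.1). Algorithm 3.2 switches to an Armijo gradient step for $\varphi=\|\Phi\|^2$ whenever the Newton direction cannot be computed or violates
$$\|v^k\|\le\max\{C,\,1/\|\Phi(u^k)\|^q\},$$
where $C,q>0$ are parameters. By [13, Theorem 3.1], for continuously differentiable $F$, the latter algorithm either stops at a stationary point of $\varphi$ or generates a sequence all of whose accumulation points are stationary.

**Corollary 3.1:**
*For the NCP given by* (3.1), (3.2)*, the following holds for every $u^0\ne\bar u$ and all admissible values of the parameters.*

*(a) Algorithm 3.1 of* [13] *either stops with a failure or generates a bounded sequence none of whose accumulation points is stationary for $\varphi$.*

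*(b) Algorithm 3.2 of* [13] *either reaches $\bar u$ by a gradient step or converges to $\bar u$ using infinitely many gradient steps. Each of its Newton steps strictly increases the distance to $\bar u$.*

*Proof*

Here $\varphi(u)=(1+\|x\|^2)(h(x))^2$. This function is coercive, and by homogeneity of $h$,
$$\langle\varphi'(u),x\rangle=(2+4\|x\|^2)(h(x))^2>0\quad\text{for }x\ne0.$$
So $\bar u$ is its only stationary point. Both algorithms decrease $\varphi$, and hence their iterates are bounded. The assertions follow from (3.3) and the theorem quoted above, since $v^k\neq0$ whenever $\Phi(u^k)\ne0$. □

Thus the safeguard in [13, Theorem 3.1] cannot be removed, even locally and under (1.5). Nor does (1.5) allow one to add the conclusion that the safeguard eventually becomes inactive.

## 4. QUADRATIC DATA AND CONCAVE COMPLEMENTARITY FUNCTIONS

The mapping in Section 3 was built from $\psi_{FB}$. We next show that, for stepsizes in $[0,2)$, neither this tailoring nor limited smoothness is needed. Let $p=4$, $\bar u=(1,0,0,0)$, $x=u-\bar u$, and
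$$F(u)=(-x_1^2,\ -x_1,\ x_1,\ -x_2-x_3-x_4). \tag{4.1}$$
With $m=\|\min\{u,F(u)\}\|$, we get $|x_1|\le m$ and $-m\le x_i\le3m$ for $i=2,3,4$. Hence $\bar u$ is the unique solution, and (1.5) holds with $M=6$.

We consider locally Lipschitz-continuous complementarity functions satisfying the following condition.

**Condition (C).** On the half-plane $b\le0$, the function $|\psi(a,b)|$ is convex, and $|\psi(a,b)|\ge c|\min\{a,b\}|$ with some $c>0$.

Every concave complementarity function satisfies (C). Indeed, such a function is positive in the open positive quadrant. Its supergradients at $(1,0)$ and $(0,1)$ therefore have the forms $(0,c_1)$ and $(c_2,0)$ with $c_1,c_2>0$, which gives $\psi(a,b)\le\min\{c_2a,\,c_1b\}$. Changing the sign covers convex functions.

In particular, (C) holds for $\min\{a,b\}$, for $\psi_{FB}$, and for the Kanzow–Kleinmichel family [14]. It also holds for the penalized Fischer–Burmeister function [5], which is a multiple of $\psi_{FB}$ for $b\le0$. All of these are positively homogeneous of degree one on that half-plane.

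Under (C), set $f(y,t)=|\psi(y,-t)|$ for $t\ge0$. For $t>0$ and $(-\alpha,\beta)\in\partial f(y,t)$, put
$$\Delta=\beta t-\alpha y-f(y,t).$$

**Lemma 4.1:**
*Under* (C)*, one always has $\alpha\ge0$ and $\Delta\ge0$. Moreover, there exist $\delta,K,L>0$ such that, whenever $0<t\le\delta$ and $y\ge-\delta$,*
$$\alpha\le L,\qquad \Delta\le f(y,t)/4,\qquad\text{and}\qquad \alpha y\le f(y,t)/4\ \text{ if }y\ge Kt. \tag{4.2}$$
*If $f$ is positively homogeneous of degree one, one can take $\delta=+\infty$.*

*Proof*

For $\lambda\ge0$ and $\varepsilon\in(0,1)$, convexity and $f(\lambda/\varepsilon,0)=0$ give
$$f((1-\varepsilon)y+\lambda,\,(1-\varepsilon)t)\le(1-\varepsilon)f(y,t).$$
Letting $\varepsilon\to0$, we see that $f$ is nonincreasing in $y$. Hence $\alpha\ge0$. The subgradient inequality, evaluated at $(0,0)$, $(2y,2t)$ and $(y/2,t)$, yields
$$0\le\Delta\le f(2y,2t)-2f(y,t),\qquad \alpha y\le2\bigl(f(y/2,t)-f(y,t)\bigr). \tag{4.3}$$

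Let $f_0(y,t)=\lim_{\lambda\downarrow0}f(\lambda y,\lambda t)/\lambda$. This function is positively homogeneous and nonincreasing in $y$, and
$$c\max\{-y,t\}\le f_0(y,t)\le f(y,t).$$
Since $f$ is Lipschitzian near the origin, $f(y,t)=f_0(y,t)+o(\|(y,t)\|)$.

Put $c_\infty=\inf_yf_0(y,1)\ge c$, and choose $K>0$ with $f_0(K/2,1)<\frac98c_\infty$. For sufficiently small $\delta\in(0,1)$,
$$c_\infty t\le f_0(y,t)\le f(y,t)\le f(Kt/2,t)\le\tfrac98c_\infty t\qquad\text{if }0<t\le2\delta,\ y\ge Kt/2. \tag{4.4}$$
On the cone $t\ge0$, $y\le Kt/2$, the function $f_0$ is bounded below by a positive multiple of the norm. Decreasing $\delta$ and using (4.4) outside this cone, we obtain
$$f(y,t)\le\tfrac98f_0(y,t)\qquad\text{if }0<t\le2\delta,\ y\ge-2\delta. \tag{4.5}$$

Now let $0<t\le\delta$ and $y\ge-\delta$. By (4.3) and (4.5),
$$\Delta\le\tfrac94f_0(y,t)-2f(y,t)\le f(y,t)/4.$$
If $y\ge Kt$, then (4.3) and (4.4) give $\alpha y\le c_\infty t/4\le f(y,t)/4$. Finally, $\alpha\le f(y-1,t)\le f(-2,t)$, which is bounded for $t\le1$.

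In the homogeneous case, $f=f_0$ is globally Lipschitzian, and (4.4), (4.5) hold without the restrictions involving $\delta$. □

**Theorem 4.1:**
*For the NCP given by* (4.1)*, the following assertions hold.*

*(a) Let $\psi$ be a locally Lipschitz-continuous complementarity function satisfying* (C)*, and let $\delta\in(0,+\infty]$ be as in Lemma 4.1. Suppose that $\|u^0-\bar u\|\le\delta$, $u_1^0\ge-1$ and $u_1^0\ne1$. Then every Newton sequence with stepsizes $\tau_k\in[0,2)$ satisfies*
$$\inf_k\ \inf_{\lambda\ge0}\|u^k+\lambda v^k-\bar u\|>0. \tag{4.6}$$
*In particular, the iterates and the extrapolated points are bounded away from $\bar u$.*

*(b) For $\psi=\psi_S$, Property* (N) *holds.*

*Proof*

(a) The function $\psi$ has constant sign for $b<0$. Hence, if $(u_i,F_i(u))=(y,-t)$ with $t>0$, the $i$th Newton equation has the form
$$f(y,t)-\alpha v_i-\beta\langle F_i'(u),v\rangle=0,\qquad(-\alpha,\beta)\in\partial f(y,t). \tag{4.7}$$

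Consider first $i=1$, at a point with $x_1\ge-2$ and $x_1\ne0$. Writing $v_1=-\rho x_1$ and $f=f(1+x_1,x_1^2)$, we get $f=\rho(2\beta x_1^2-\alpha x_1)$. Since $\Delta\ge0$ and $\alpha\ge0$,
$$2\beta x_1^2-\alpha x_1\ge2f+\alpha(2+x_1)\ge2f>0.$$
Thus $0<\rho\le1/2$. By induction, $x_1^k$ keeps its sign, and $t_k=|x_1^k|$ satisfies
$$0<t_{k+1}=(1-\tau_k\rho_k)t_k\le t_k,\qquad 0<\rho_k\le1/2.$$

Take $i=2$ if $x_1^0>0$, and $i=3$ otherwise, so that $F_i(u^k)=-t_k$. Put $y_k=u_i^k$, $d_k=v_i^k$ and $\xi_k=y_k/t_k$. From now on, $f$, $\alpha$, $\beta$ and $\Delta$ refer to the point $(y_k,t_k)$. Equation (4.7) gives
$$\alpha d_k=f-\rho_k\beta t_k\ge\rho_k(2f-\beta t_k)=\rho_k(f-\Delta-\alpha y_k).$$
Suppose that $y_k\ge-\delta$, as is true for $k=0$. By (4.2) and $f\ge ct_k$, we have $\alpha(d_k+\rho_ky_k)\ge\frac34c\rho_kt_k>0$. Hence $\alpha>0$, and with $\kappa=3c/(4L)$,
$$d_k\ge\rho_k(\kappa t_k-y_k),\qquad\text{and}\qquad d_k>0\ \text{ if }\xi_k\ge K. \tag{4.8}$$

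Up to the sign of the first one, the coordinates $1$ and $i$ of $u^k+\lambda v^k-\bar u$ are
$$t(\lambda)=(1-\lambda\rho_k)t_k,\qquad y(\lambda)=y_k+\lambda d_k.$$
By (4.8), for all $\lambda\ge0$,
$$y(\lambda)\ge\xi_kt(\lambda)+\kappa(t_k-t(\lambda)). \tag{4.9}$$
Taking $\lambda=\tau_k$ gives $y_{k+1}\ge y_kt_{k+1}/t_k\ge-\delta$. So (4.8) and (4.9) hold for all $k$, and
$$\xi_{k+1}\ge\xi_k+\kappa(t_k/t_{k+1}-1)\ge\xi_k+\kappa\ln(t_k/t_{k+1}). \tag{4.10}$$

If $\xi_k\ge K$, then $y(\lambda)\ge y_k\ge Kt_k$. Otherwise $\xi_0\le\xi_k<K$, and (4.9) gives
$$|y(\lambda)|+(\kappa+K+|\xi_0|)\,|t(\lambda)|\ge\kappa t_k.$$
In both cases, the distance from $\bar u$ to the $k$th ray is at least $\gamma t_k$, with $\gamma>0$ independent of $k$. This proves (4.6) if $\inf_kt_k>0$.

If $t_k\to0$, then (4.10) implies $\xi_k\ge K$ for all $k$ starting from some $k_0$. By (4.8), $y_k$ is nondecreasing from then on, and $y(\lambda)\ge y_{k_0}>0$ on all the corresponding rays. The finitely many earlier rays are at a positive distance from $\bar u$, so (4.6) holds again.

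(b) The decomposition in Proposition 2.1 holds with $R(x)=(-2x_1^3,0,0,0)$ and
$$P(x)=\bigl(-2x_1^2,\ \psi_S(x_2,-x_1),\ \psi_S(x_3,x_1),\ \psi_S(x_4,-x_2-x_3-x_4)\bigr).$$
The partial derivatives of $\psi_S$ are $2\max\{b,-a\}$ and $2\max\{a,-b\}$, and their difference is $2(b-a)$. The matrix $P'(x)$ is triangular, with
$$\det P'(x)=32\,x_1\max\{-x_1,-x_2\}\max\{x_1,-x_3\}\,(x_2+x_3+2x_4).$$
This is nonzero outside finitely many hyperplanes. □

For $\psi_{FB}$, assertion (a) applies to every nonnegative starting point with $u_1^0\ne1$. The failure is not caused by a lack of Newton directions. When $u_1\ge-1$ and $u_1\neq1$, the matrix (1.3) is triangular, and it is nonsingular unless $u_4=F_4(u)$.

For this function, neither the excluded hyperplane nor the bound $2$ can be dispensed with. On the hyperplane $u_1=1$, the vector $\bar u-u$ is a Newton direction. The stepsize $1/\rho$ leads onto this hyperplane, and it tends to $2$ as $u_1\to1$.

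## 5. HOMOGENEOUS COMPLEMENTARITY FUNCTIONS AND STABILITY OF SOLUTIONS

The preceding examples favor $\psi_S$, but (1.5) alone does not protect this function either. The next result applies to both $\psi_S$ and $\psi_{FB}$. In particular, local failure for all real stepsizes also occurs with polynomial data.

**Theorem 5.1:**
*Let a complementarity function $\psi$ be positively homogeneous of degree $\nu\ge1$ and have a locally Lipschitzian derivative away from the origin. Assume that it is three times continuously differentiable near $(1,0)$, with $\frac{\partial\psi}{\partial b}(1,0)\ne0$. Let $p=3$, let $F_2$ and $F_3$ be given by* (3.1)*, and let either*

*(i) $F_1(u)=\|x\|^{2n}$, where the integer $n$ is sufficiently large depending on $\psi$, or*

*(ii) $F_1(u)=\exp(-1/\|x\|^2)$ for $x\ne0$, and $F_1(\bar u)=0$.*

*Then there is an open ball centered at $\bar u=(1,0,0)$ such that every Newton sequence contained in it, with arbitrary real stepsizes, satisfies*
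$$\|u^k-\bar u\|\ge\|u^0-\bar u\|/2\quad\text{for all }k.$$
*Consequently, a Newton sequence with $u^0\ne\bar u$ can converge to $\bar u$ only by landing exactly on it from outside this ball.*

*Proof*

The function $H(x)=(\Phi_2(u))^2+(\Phi_3(u))^2$ is positively homogeneous of degree $2\nu$, is positive for $x\ne0$, and has a locally Lipschitzian derivative. As in the proof of Theorem 3.1, every Newton direction satisfies $\langle H'(x),v\rangle=-2H(x)$.

Near $(1,0)$ we can write $\psi(a,b)=b\chi(a,b)$, where $\chi$ is twice continuously differentiable and $\chi(1,0)\ne0$. Hence, near $\bar u$,
$$\Phi_1(u)=\chi(1,0)F_1(u)e^{g(x)},$$
with $g$ twice continuously differentiable and $g(0)=0$. For small $x\ne0$, define
$$I(x)=\ln\frac{\Phi_1(u)}{\chi(1,0)}-\frac12\ln H(x)=\ln F_1(u)-\nu\ln\|x\|+\zeta(x),$$
where $\zeta(x)=g(x)-\frac12\ln H(x/\|x\|)$. The Newton equations imply $\langle I'(x),v\rangle=-1+1=0$.

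For a function $\eta$ with a locally Lipschitzian derivative on a punctured ball, write
$$[\eta]_\varepsilon=\operatorname*{ess\,sup}_{0<\|x\|<\varepsilon}\bigl(|\eta(x)|+\|x\|\|\eta'(x)\|+\|x\|^2\|\eta''(x)\|\bigr).$$
We have $[g]_\varepsilon\to0$ as $\varepsilon\to0$, and the second term of $\zeta$ is homogeneous of degree zero. So $[\zeta]_\varepsilon\le C$ for all sufficiently small $\varepsilon$, where $C$ depends only on $\psi$.

In case (i) set $N=\exp(2I/(2n-\nu))$, and in case (ii) set $N=-1/I$. Then $N(x)=\|x\|^2e^{\eta(x)}$, where, respectively,
$$\eta=\frac{2\zeta}{2n-\nu}\qquad\text{or}\qquad \eta=-\ln\bigl(1+\|x\|^2(\nu\ln\|x\|-\zeta)\bigr).$$
We can arrange that $[\eta]_\varepsilon\le1/2$. In case (i), take $2n-\nu\ge4C$ and then $\varepsilon$ small. In case (ii), $[\eta]_\varepsilon=O(\varepsilon^2|\ln\varepsilon|)$.

With $N(0)=0$, the function $N$ has a Lipschitzian gradient on the ball $\|x\|<\varepsilon$. Denoting the identity matrix by $E$, we have almost everywhere on this ball
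$$e^{-\eta}N''=2E+2\bigl(x(\eta')^\top+\eta'x^\top\bigr)+\|x\|^2\bigl(\eta''+\eta'(\eta')^\top\bigr)\succeq(2-4[\eta]_\varepsilon)E\succeq0.$$
So $N$ is convex there.

Since $N$ is a function of $I$, we have $\langle N'(x),v\rangle=0$. By convexity, $N(x+\tau v)\ge N(x)$ whenever both points lie in the ball. Thus $N(x^k)\ge N(x^0)$, and $|\eta|\le1/2$ gives $\|x^k\|^2\ge e^{-1}\|x^0\|^2$. The last assertion follows by applying this estimate to the longest tail of the sequence contained in the ball. □

We finish by showing that, for semialgebraic data, such examples require a solution that can be destroyed by small perturbations of the equation $\Phi(u)=0$. The covering assumption below holds, in particular, at every isolated solution of nonzero topological index.

We use the following standard facts [7]. A semialgebraic surjection has a semialgebraic right inverse. A semialgebraic mapping on an open subset of $\mathbb R^p$ is continuously differentiable outside a closed semialgebraic set of dimension less than $p$. Semialgebraic images do not increase dimension, and $\dim(\operatorname{cl}A\setminus A)<\dim A$ for every nonempty semialgebraic set $A$.

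**Proposition 5.1:**
*Let $\psi$ be locally Lipschitz-continuous, let $F$ be continuously differentiable, and let both be semialgebraic. Let $B$ be a closed ball centered at a solution $\bar u$ and containing no other solution, and suppose that $\Phi(B)$ is a neighborhood of $0$.*

*Then there is an open set, with $\bar u$ in its closure, from each point of which some Newton sequence with stepsizes in $(0,1)$ converges to $\bar u$.*

*Proof*

Choose a semialgebraic mapping $S$ from an open ball around $0$ into $B$ such that $\Phi(S(y))=y$. By compactness of $B$, $S(y)\to\bar u$ as $y\to0$. For $y$ outside a closed semialgebraic set $Z$ of dimension less than $p$, the mappings $S$ and $\Phi$ are continuously differentiable near $y$ and $S(y)$, respectively, and $\Phi'(S(y))S'(y)=E$.

Apply the last fact quoted above to the set $\{(y/\|y\|,\|y\|)\mid y\in Z\setminus\{0\}\}$. It shows that the limiting directions of $Z$ at $0$ do not fill the unit sphere. Hence there are a unit vector $d$ and $\varepsilon\in(0,1/2)$ such that
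$$W=\{y\mid0<\|y\|<\varepsilon,\ \|y/\|y\|-d\|<\varepsilon\}$$
lies in the domain of $S$ and misses $Z$. The set $S(W)$ is open by the inverse function theorem.

For $y\in W$, the vector $v=-S'(y)y$ is a Newton direction at $u=S(y)$. Let $\tau$ be the largest of the numbers $1/2,1/4,\ldots$ such that
$$u+\tau v\in S(W),\qquad \|\Phi(u+\tau v)-(1-\tau)y\|\le\tau\|y\|^2.$$
By continuous differentiability, this stepsize exists and is bounded away from zero on compact subsets of $W$. For $y^+=\Phi(u+\tau v)$ we obtain
$$\|y^+\|\le(1-\tau/2)\|y\|,\qquad \left\|\frac{y^+}{\|y^+\|}-\frac y{\|y\|}\right\|\le4\tau\|y\|\le8(\|y\|-\|y^+\|).$$

Start from any $u^0=S(y^0)$ with $0<\|y^0\|<\varepsilon/24$ and $\|y^0/\|y^0\|-d\|<\varepsilon/3$. These points form an open set with $\bar u$ in its closure. By the second inequality, the directions of all $y^k=\Phi(u^k)$ remain within $2\varepsilon/3$ of $d$.

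If the decreasing sequence $\|y^k\|$ had a positive limit, the points $y^k$ would stay in a compact subset of $W$. The stepsizes would then be bounded away from zero, contradicting the first inequality. Therefore $y^k\to0$, and $u^k=S(y^k)\to\bar u$. □

## 6. CONCLUDING REMARKS

Replacing a smooth complementarity function by a nonsmooth one is usually seen as a way to gain speed at degenerate solutions. The examples above show that it can instead destroy convergence, even when the solution is unique and a global Lipschitzian error bound holds. In Theorem 3.1 the obstruction lies in the Newton directions themselves, so no stepsize rule, and no extrapolation along these directions, can remove it. Any theory explaining the favorable behavior of the semismooth method observed in [13] must use assumptions beyond semistability and the hypotheses of Proposition 2.1.

Our examples are nonmonotone, and we make no claim of failure for monotone or for generic problems. We also leave open whether a twice continuously differentiable mapping can combine Property (N) with failure of the Fischer–Burmeister method for all real stepsizes and all starting points other than the solution. Theorem 4.1 retains Property (N) but restricts the stepsizes and the starting points, while Theorem 5.1 allows all real stepsizes but defeats the smooth method as well.
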